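# How Much Relative Error Can the Alternating Direction Method of Multipliers Tolerate?

Claude

*Autonomous unpublished manuscript*

## Abstract

The relative-error alternating direction method of multipliers (ADMM) of Eckstein and Yao tests two quantities: the norm of a subproblem residual, and an inner product involving an auxiliary sequence. We ask when the auxiliary sequence is needed, and what it achieves when it is. Suppose that the constraint matrix is the identity, the penalty is $c$, and the inexactly minimized function has an $L$-Lipschitz gradient and convexity modulus $\mu\ge 0$. Both questions are then governed by one critical tolerance, asymptotic to $2(c\mu+c^3/L)$ as $\mu/c$ and $c/L$ tend to zero. It does not depend on the other objective term, the dimension, or any error bound constant. Below this tolerance, the auxiliary sequence can be discarded, and convergence is linear under an error bound. Above it, the norm test alone can fail. The auxiliary sequence then prevents divergence, but convergence can be arbitrarily slow on a strongly convex LASSO problem, and on other LASSO problems the primal iterates need not converge. Finally, we show that safeguarded resets of the auxiliary sequence restore primal and linear convergence for every tolerance less than one.

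## 1 Introduction

This paper concerns the convex program

$$\min\ f(x)+g(z)\quad\text{s.t.}\quad Mx=z, \tag{P}$$

in which $f$ and $g$ are closed proper convex functions on $\mathbb R^n$ and $\mathbb R^m$, and $M\in\mathbb R^{m\times n}$. Fix a penalty $c>0$. When the ADMM performs its $x$ minimization approximately and its $z$ minimization exactly, its iterates satisfy

$$y^{k+1}\in\partial\phi_k(x^{k+1}),\qquad \phi_k(x)=f(x)+\langle p^k,Mx\rangle+\tfrac c2\|Mx-z^k\|^2, \tag{1}$$

$$p^{k+1}=p^k+c(Mx^{k+1}-z^{k+1})\in\partial g(z^{k+1}). \tag{2}$$

Write $r^{k+1}=Mx^{k+1}-z^k$. Adapting a criterion of Eckstein and Silva [6], Eckstein and Yao [7, Sections 4.4–4.5] accept a trial point when

$$\tfrac2c\,|\langle w^k-x^{k+1},y^{k+1}\rangle|+\|y^{k+1}\|^2\le\sigma\|r^{k+1}\|^2, \tag{3}$$

and then set $w^{k+1}=w^k-cy^{k+1}$. We call (3) the *full test*. For $\sigma<1$, they prove that the multipliers and objective values converge and that all limit points are optimal. They give no rate, and do not prove that $\{z^k\}$ converges. They also report that (3) can become overly demanding near a solution [7, Section 5.2].

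Deleting the inner product leaves the *norm test*

$$\|y^{k+1}\|^2\le\sigma\|r^{k+1}\|^2. \tag{4}$$

For which $\sigma$ is (4) already enough? When it is not, how much of the behavior of the exact ADMM does the auxiliary sequence recover?

We answer these questions in a setting that includes the LASSO and logistic regression problems of [7]. Here $M=I$, $g$ is arbitrary, and $f$ has an $L$-Lipschitz gradient and convexity modulus $\mu$. By decreasing $\mu$ and increasing $L$, one may always arrange that $0\le\mu\le c\le L$. Define

$$\tau=\frac{\mu L+c^2}{c(L+\mu)}\in(0,1],\qquad \Gamma=\min\Big\{\frac1{\sqrt\tau}+16,\ \frac1{\sqrt{2\tau}}+\frac{29}{\tau^{1/4}}\Big\},$$

$$\sigma_0=\max\{2c\mu,\ c^2/\Gamma^2\},\qquad \sigma_1=2c^2\tau .$$

Our main results are the following.

- If $\sigma<\sigma_0$, the norm test drives the residuals to zero. Under an error bound, all iterates converge linearly (Proposition 11).
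- If $\tau<4/5$ and $\sigma>\sigma_1$, the norm test can fail (Proposition 12). The full test then permits residuals that eventually dominate any given square-summable sequence. When $\mu=0$, it also permits nonconvergent primal iterates (Proposition 14).

Since $\sigma_1/\sigma_0=1+O(\tau^{1/4})$, the critical tolerance is asymptotic to $2(c\mu+c^3/L)$ as $\tau\to0$. We do not determine its exact value for fixed $\tau$, and the constants 16 and 29 are not optimized. The penalty $c=\sqrt{\mu L}$, which optimizes the worst-case rate bound of [8], also minimizes $\tau$. For this penalty, the critical value of $\|y^k\|/(c\|r^k\|)$ is asymptotic to $2(\mu/L)^{1/4}$.

Solodov and Svaiter [14] showed that constant relative tolerances can defeat the uncorrected proximal point algorithm. Relative-error splitting methods therefore usually include a correction step, a proximal term, or an auxiliary sequence [1, 2, 3, 7]. For augmented Lagrangian methods with a test of the form (3), linear rates appear in [19, 20] under additional conditions on the parameters. For example, [19] requires $c>2\kappa(\sigma+\sqrt\sigma)$, where $\kappa$ is an error bound constant. No such constant enters $\sigma_0$.

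Three earlier results allow constant tolerances without an auxiliary sequence. Song, Yuan, and Yue [15] use strong convexity of a quadratic $f$, and the term $2c\mu$ in $\sigma_0$ is essentially their bound. It vanishes when $\mu=0$. Yue, Yang, Wang, and Yuan [17] treat least-squares $f$ and obtain a tolerance of order $\sqrt{c/L}$, but for the residual of a reduced linear system rather than the gradient $y^{k+1}$. Liu, Xu, and Yin [10] assume that the exactly minimized term is smooth and that the penalty is large enough to make the augmented Lagrangian decrease. Our positive result covers every smooth convex $f$ and every penalty, with an optimal leading constant.

The proof uses multipliers of Zames–Falb type [18]. Their use in optimization follows [9]; see [12] for a related analysis of the exact ADMM. The new step shows that the primal and dual parts of a periodic trajectory have nearly equal first differences, with a corresponding one-sided estimate for smoothed second differences. The passage from periodic to arbitrary trajectories is in the spirit of dissipativity theory [16].

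Section 2 fixes terminology. Sections 3 and 4 treat tolerances below and above the critical value. Section 5 gives a version of the full test, for general $M$, that avoids the behavior found in Section 4. The following assumption is in force throughout.

**Assumption 1.** *There is a KKT point of (P), meaning a triple $(x^*,z^*,p^*)$ with $-M^\top p^*\in\partial f(x^*)$, $p^*\in\partial g(z^*)$, and $Mx^*=z^*$.*

## 2 Runs, Cycles, and Error Bounds

A *run* is a collection of sequences satisfying (1)–(2) for all $k\ge0$. A *cycle* is a periodic run indexed by all integers. Set $s^k=z^k+p^k/c$. Then (2) and the monotonicity of $\partial g$ give, for $k\ge1$,

$$s^{k+1}-s^k=r^{k+1},\qquad \|z^{k+1}-z^k\|^2+c^{-2}\|p^{k+1}-p^k\|^2\le\|r^{k+1}\|^2. \tag{5}$$

We also record a subgradient at the warm start $x^k$:

$$y^k+M^\top\big[(p^k-p^{k-1})-c(z^k-z^{k-1})\big]\in\partial\phi_k(x^k). \tag{6}$$

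For $k\ge2$, monotonicity shows that the bracketed vector has norm at most $c\|r^k\|$. The letter $C$ denotes constants independent of the iteration counters.

The next two assumptions apply only where stated.

**Assumption 2.** *$M=I$, the function $f$ has an $L$-Lipschitz gradient on $\mathbb R^n$, and $f-\frac\mu2\|\cdot\|^2$ is convex, where $0\le\mu\le c\le L$.*

**Assumption 3.** *There are $\kappa,\epsilon>0$ with the following property. If $p\in\partial g(z)$, $u\in\partial f(x)+M^\top p$, and $\|u\|+\|Mx-z\|\le\epsilon$, then $(x,z,p)$ is within distance $\kappa(\|u\|+\|Mx-z\|)$ of a KKT point.*

Assumption 3 follows from Assumption 2 when $\mu>0$. It also holds when $f$ and $g$ are piecewise linear-quadratic, because polyhedral multifunctions are locally upper Lipschitz [13]. In particular, it holds for every LASSO problem $\min\frac12\|Gx-b\|^2+\nu\|x\|_1$.

Put $e_k=\|r^k\|+\|y^k\|$. Taking $u=y^k-cM^\top r^k$ in Assumption 3 and using (5), we find that whenever $k\ge2$ and $e_k$ is small enough, some KKT point satisfies

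$$\|(x^k,z^k,p^k)-(x^*,z^*,p^*)\|\le Ce_k. \tag{7}$$

**Lemma 4.** *Given a KKT point, let $E_k=c^2\|z^k-z^*\|^2+\|p^k-p^*\|^2$. If $f$ has convexity modulus $\mu\ge0$, every run satisfies*

$$E_{k+1}+c^2\|r^{k+1}\|^2+2c\mu\|x^{k+1}-x^*\|^2\le E_k+2c\langle x^{k+1}-x^*,y^{k+1}\rangle. \tag{8}$$

*If (3) holds and $w^{k+1}=w^k-cy^{k+1}$, then*

$$E_{k+1}+\|w^{k+1}-x^*\|^2+c^2(1-\sigma)\|r^{k+1}\|^2\le E_k+\|w^k-x^*\|^2. \tag{9}$$

*Proof.* This is the computation in [7, Proposition 28]. Let $q=y^{k+1}-M^\top(p^k+cr^{k+1})\in\partial f(x^{k+1})$. Expanding squares gives

$$E_{k+1}-E_k+c^2\|r^{k+1}\|^2=2c\langle x^{k+1}-x^*,\,y^{k+1}-q-M^\top p^*\rangle-2c\langle z^{k+1}-z^*,\,p^{k+1}-p^*\rangle .$$

Monotonicity yields (8). Expanding $\|w^k-cy^{k+1}-x^*\|^2$ and applying (3) yields (9). $\square$

## 3 Convergence without the Auxiliary Sequence

Assumption 2 holds throughout this section. We first show that the errors in a cycle cannot be small relative to its steps, and then extend this fact to all runs.

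### 3.1 Background: multipliers on periodic sequences

In Sections 3.1 and 3.2 we normalize $c=1$ by dividing $f,g,p,y,\mu,L$ by $c$. This leaves $\tau$ unchanged.

Fix a cycle and let $q^k=\nabla f(x^k)$. Symbols without superscripts denote entire periodic sequences, and inner products are summed over one period. Define the commuting operators

$$(Su)^k=u^{k-1},\qquad D=I-S,\qquad A=D^*D=D+D^*.$$

Then $0\preceq A\preceq4I$ and $\|D^2u\|=\|Au\|$. The recursions become

$$x=z+Dp,\qquad y=q+p+Dz,\qquad r=Dz+Dp. \tag{10}$$

Summing subgradient inequalities over a period gives

$$\langle q,(I-S^j)x\rangle\ge0,\qquad \langle p,(I-S^j)z\rangle\ge0\qquad(j\in\mathbb Z). \tag{11}$$

For a parameter $t\ge1$, let $R=(I+tA)^{-1}$ and $Z=AR$. By diagonalization,

$$0\preceq Z\preceq A,\qquad Z\preceq I/t,\qquad A-Z=tAZ,\qquad \|DR\|\le\frac1{2\sqrt t}. \tag{12}$$

**Lemma 5.** *We have $\langle p,Zz\rangle\ge0$ and*

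$$\langle q,Zx\rangle\ge\tau\min\{\langle x,Zx\rangle,\langle q,Zq\rangle\}, \tag{13}$$

$$\langle q,DZx\rangle+\langle p,DZz\rangle\ge-\tfrac2{\sqrt t}\big(\langle q,Zx\rangle+\langle p,Zz\rangle\big). \tag{14}$$

*Proof.* Let $\lambda\in(0,1)$ solve $\lambda+1/\lambda=2+1/t$, and put $\pi_j=\frac{1-\lambda}{1+\lambda}\lambda^{|j|}$. Then $\sum_j\pi_j=1$ and $R=\sum_{j\in\mathbb Z}\pi_jS^j$, so

$$Z=\frac{I-R}t=\frac1t\sum_j\pi_j(I-S^j)=\frac1{2t}\sum_j\pi_j(I-S^j)^*(I-S^j).$$

The first claim follows from (11). To obtain (13), use the last expression for $Z$ and the standard inequality [11, Theorems 2.1.5 and 2.1.12]

$$(L+\mu)\langle\nabla f(a)-\nabla f(b),a-b\rangle\ge\mu L\|a-b\|^2+\|\nabla f(a)-\nabla f(b)\|^2.$$

Finally,

$$tDZ=D+\sum_j(\pi_j-\pi_{j-1})(I-S^j).$$

Here $\pi_j-\pi_{j-1}\ge-(1/\lambda-1)\pi_j$, and $1/\lambda-1=\frac1{2t}+\big(\frac1t+\frac1{4t^2}\big)^{1/2}\le2/\sqrt t$. Thus (14) follows from (11). $\square$

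### 3.2 An inequality for cycles

Write

$$Y=\|y\|,\qquad \alpha=\langle z,AZz\rangle,\qquad \beta=\langle p,AZp\rangle .$$

The numbers $\alpha$ and $\beta$ measure smoothed second differences. Pairing $y$ with $Zx$ and using (10) gives

$$\langle y,Zx\rangle=\langle q,Zx\rangle+\langle p,Zz\rangle+\langle p,AZz\rangle+\tfrac12(\alpha+\beta). \tag{15}$$

By (12), the two middle terms sum to $(1-\frac1t)\langle p,Zz\rangle+\frac1t\langle p,Az\rangle$. Both inner products in this expression are nonnegative. Hence

$$\langle q,Zx\rangle+\tfrac1t\langle p,Az\rangle+\tfrac12(\alpha+\beta)\le Y\|Zx\|. \tag{16}$$

**Lemma 6.** *For every $t\ge1$,*

$$\alpha+\beta\le4Y^2,\qquad \langle q,Zx\rangle\le\tfrac12Y^2,\qquad \langle q,Zx\rangle+\langle p,Zz\rangle\le2Y^2. \tag{17}$$

*Moreover,*

$$\langle p,Az\rangle\le\tfrac12Y^2,\qquad \|Ax\|\le10Y,\qquad \|Az\|^2+\|Ap\|^2\le20Y^2. \tag{18}$$

*Proof.* Since $(I+A)Z^2\preceq AZ$,

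$$\|Zx\|^2\le\|Zz+DZp\|^2+\|D^*Zz-Zp\|^2=\langle z,(I+A)Z^2z\rangle+\langle p,(I+A)Z^2p\rangle\le\alpha+\beta.$$

Inserting this in (16) gives $\alpha+\beta\le4Y^2$, $\|Zx\|\le2Y$, and $\langle q,Zx\rangle+\frac1t\langle p,Az\rangle\le\frac12Y^2$. The last two terms of (15) sum to $\frac12\langle r,Zr\rangle\ge0$, which gives the third inequality in (17). For (18), take $t=1$ and note that then $A\preceq5Z$. $\square$

When $\mu=0$, smoothness controls only the motion of $q$, and through it that of $p$. The next proof shows that $z$ must move by nearly the same amount.

**Lemma 7.** *For every $t\ge1$,*

$$\|r\|\le\sqrt{2\langle q,Zx\rangle/\tau}+16\sqrt t\,Y.$$

*Proof.* By (10) and (11) with $j=\pm1$,

$$\langle y,Dx\rangle\ge\langle p+Dz,\,Dz+D^2p\rangle\ge\|Dz\|^2-\|Dp\|^2-\|Dz\|\|Ap\|,$$

$$\langle y,D^*x\rangle\ge\langle p+Dz,\,D^*z+Ap\rangle\ge\|Dp\|^2-\|Dz\|^2-\|Dz\|\|Ap\|.$$

Now $\|Dx\|=\|D^*x\|\le\|Dz\|+2\|Dp\|$, and $\|Ap\|\le5Y$ by (18). Therefore

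$$\big|\|Dz\|^2-\|Dp\|^2\big|\le6Y(\|Dz\|+\|Dp\|),$$

so $\|Dz\|$ and $\|Dp\|$ differ by at most $6Y$. Also, (18) gives $\|r\|^2\le\|Dz\|^2+\|Dp\|^2+Y^2$. It follows that

$$\min\{\|Dz\|,\|Dp\|\}\ge\|r\|/\sqrt2-7Y.$$

By (12), $\|Dz\|^2=\langle z,Zz\rangle+t\alpha$ and $\|Dp\|^2=\langle p,Zp\rangle+t\beta$. Combining these identities with (10) gives

$$\|Z^{1/2}x\|\ge\|Dz\|-\sqrt{t\alpha}-\sqrt\beta,\qquad \|Z^{1/2}q\|\ge\|Dp\|-\sqrt{t\beta}-\sqrt\alpha-Y.$$

Since $\sqrt\alpha+\sqrt\beta\le3Y$, both right-hand sides are at least $\|r\|/\sqrt2-11\sqrt t\,Y$. Now apply (13). $\square$

To reach the sharp constant, we must improve the factor $\frac12$ in (17) to $\frac14$. We do so by comparing second differences.

**Lemma 8.** *For every $t\ge1$, we have $\langle q,Zx\rangle\le\big(\frac14+\frac9{\sqrt t}\big)Y^2$.*

*Proof.* Pairing $y$ with $DZx=DRAx$ gives

$$\alpha=\langle y,DRAx\rangle-\big(\langle q,DZx\rangle+\langle p,DZz\rangle\big)-\langle Az,DRAp\rangle-\langle p,D^2Zp\rangle.$$

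By (12), (14), and Lemma 6, the first three terms on the right are at most $5Y^2/\sqrt t$, $4Y^2/\sqrt t$, and $5Y^2/\sqrt t$, respectively. The last is at most $\|D^*Z^{1/2}p\|\,\|DZ^{1/2}p\|=\beta$. Thus

$$\alpha\le\beta+14Y^2/\sqrt t.$$

From (12) and (17) we also have $\|Zx\|\le\sqrt\alpha+\sqrt{\beta/t}\le\sqrt\alpha+2Y/\sqrt t$. Substituting both estimates in (16) yields

$$\langle q,Zx\rangle\le Y\sqrt\alpha-\alpha+9Y^2/\sqrt t.$$

Since $Y\sqrt\alpha-\alpha\le Y^2/4$, the claim follows. $\square$

We now return to a general penalty $c$.

**Proposition 9.** *Under Assumption 2, every cycle satisfies $\sigma_0\sum\|r^k\|^2\le\sum\|y^k\|^2$, where the sums are over one period.*

*Proof.* First let $c=1$. Lemma 7 with $t=1$, together with (17), gives $\|r\|\le(\tau^{-1/2}+16)Y$. Lemmas 7 and 8 give

$$\|r\|\le\Big[\sqrt{\tfrac2\tau}\Big(\tfrac12+\tfrac9{\sqrt t}\Big)+16\sqrt t\Big]Y,$$

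and choosing $t=\tau^{-1/2}$ yields the other bound in the definition of $\Gamma$. For general $c$, we therefore have $c\|r\|\le\Gamma\|y\|$.

If $\mu>0$, summing (8) over a period also gives

$$c\|r\|^2\le2\|x-x^*\|\|y\|-2\mu\|x-x^*\|^2\le\|y\|^2/(2\mu).\qquad\square$$

### 3.3 From cycles to convergence

**Lemma 10.** *Let $s^*=z^*+p^*/c$ for any KKT point. Every run satisfies, for $1\le k<K$,*

$$\sigma_0\sum_{j=k+1}^K\|r^j\|^2\le\sum_{j=k+1}^K\|y^j\|^2+(L+c)^2\|s^k-s^*\|^2.$$

*Proof.* Call $(z,p)$ a *state* if $p\in\partial g(z)$, and a *KKT state* if also $p=-\nabla f(z)$. One inexact step leads from any state $(z,p)$ to any other state $(z',p')$: take

$$r=z'-z+(p'-p)/c,\qquad x=z+r,\qquad y=\nabla f(x)+p+cr.$$

The error $y$ depends continuously on the two states. If the first is a KKT state, then $\|y\|\le(L+c)\|r\|$.

We complete the given segment of the run to a cycle as follows.

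1. Step from $(z^*,p^*)$ to $(z^k,p^k)$, with error at most $(L+c)\|s^k-s^*\|$.
2. Follow the run up to index $K$.
3. Continue with exact ADMM steps, which converge to a KKT state [5, Theorem 8]. After enough of them, step to that state with arbitrarily small error.
4. Return to $(z^*,p^*)$ in $N$ equal steps within the convex set of KKT states. The squared errors of these steps sum to $O(1/N)$.

Apply Proposition 9 to this cycle, discard the additional terms on its left-hand side, and let the contributions of parts 3 and 4 tend to zero. $\square$

Our convergence result also covers the common practice of reducing the warm-start gradient by a fixed factor:

$$\|y^{k+1}\|\le\theta\|\nabla\phi_k(x^k)\|. \tag{19}$$

**Proposition 11.** *Under Assumption 2, suppose a run satisfies either (4) for all $k$, with $\sigma<\sigma_0$, or (19) for all $k\ge1$, with $\theta<\sqrt{\sigma_0}/(c+\sqrt{\sigma_0})$. Then:*

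1. *$\sum_k(\|r^k\|^2+\|y^k\|^2)<\infty$, and every limit point of $\{(x^k,z^k,p^k)\}$ is a KKT point. This sequence is bounded if the solution set is bounded.*
2. *Under Assumption 3, with any constants $\kappa$ and $\epsilon$, the sequence converges R-linearly to a KKT point.*

*Proof.* For $2\le k<K$, let $\|\cdot\|_{k,K}$ denote the $\ell^2$ norm over the indices $k+1,\dots,K$. In both cases there is an $\eta<\sqrt{\sigma_0}$ such that

$$\|y\|_{k,K}\le\eta\|r\|_{k,K}+Ce_k.$$

Under (4), take $\eta=\sqrt\sigma$. Under (19), inclusion (6) gives $\|y^{j+1}\|\le\theta(\|y^j\|+c\|r^j\|)$, so we may take $\eta=c\theta/(1-\theta)$. Combining this estimate with Lemma 10 and letting $K\to\infty$ gives

$$\sum_{j\ge k}e_j^2\le C\big(e_k^2+\|s^k-s^*\|^2\big), \tag{20}$$

where $C$ does not depend on the KKT point.

In particular, $e_k\to0$. By (1), (2), and (5), both $x^k-z^k$ and $\nabla f(z^k)+p^k$ tend to zero, so limit points are KKT points. The second of these vectors lies in $\partial(f+g)(z^k)$. For a closed convex function with a nonempty bounded set of minimizers, any sequence along which subgradients tend to zero is bounded [7, Lemma 4]. This proves the first claim.

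Under Assumption 3, (7) and (20) give $\sum_{j\ge k}e_j^2\le Ce_k^2$ for large $k$. These tail sums therefore decrease geometrically, and the second claim follows from (5). $\square$

## 4 Behavior above the Critical Tolerance

### 4.1 Failure of the norm test

**Proposition 12.** *Let $0<\mu\le c\le L$ and $\tau<4/5$. There is a LASSO problem in four variables, satisfying Assumption 2, with a bounded run that passes (4) for $\sigma=\sigma_1$ but has no KKT point among its limit points.*

*Proof.* By scaling, we may take $c=1$. Identify $\mathbb R^4$ with $\mathbb C^2$. Since $\tau<4/5$, there is an $\omega$ for which $d=1-e^{-i\omega}$ satisfies

$$|d|^2=d+\bar d=\frac\tau{1-\tau}.$$

The vectors $u=(1,d)$ and $h=(d,1)$ have squared norm $1/(1-\tau)$, and their Hermitian product is the real number $\tau\|u\|^2$. With $\ell_\pm=(L\pm\mu)/2$, we get

$$\|h+\ell_+u\|^2=(1+2\tau\ell_++\ell_+^2)\|u\|^2=(\ell_-^2+4\tau\ell_+)\|u\|^2.$$

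The unit vectors $u/\|u\|$ and $-(h+\ell_+u)/\|h+\ell_+u\|$ have a real Hermitian product, so a complex Householder reflection $U$ interchanges them. The Hermitian matrix $Q=\ell_+I+\ell_-U$ has eigenvalues $\mu$ and $L$. Since $\mu\le\tau$, we have $\ell_+\le\ell_-+\tau$, and hence

$$\|Qu+h\|=\Big(\sqrt{\ell_-^2+4\tau\ell_+}-\ell_-\Big)\|u\|\le2\tau\|u\|=\sqrt{2\tau}\,\|(d,d)\|. \tag{21}$$

Let $x^*=p^*=(1+i,0)$, let $g$ be the $\ell_1$ norm on $\mathbb R^4$, and let

$$f(x)=\tfrac12\langle x-x^*,Q(x-x^*)\rangle-\langle p^*,x\rangle,$$

using the real inner product. Since $Q$ is positive definite, this is a LASSO problem up to an additive constant. Its only KKT point is $(x^*,x^*,p^*)$.

Take any complex sequence with $|\zeta_k|\le1$, and put $\delta_k=\zeta_k-\zeta_{k-1}$. Then

$$z^k=x^*+(\zeta_k,0),\qquad p^k=p^*+(0,\zeta_k)$$

satisfy $p^k\in\partial g(z^k)$. They define a run with

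$$x^k=x^*+(\zeta_k,\delta_k),\qquad r^k=(\delta_k,\delta_k),\qquad y^k=Q(\zeta_k,\delta_k)+(\delta_k,\zeta_k). \tag{22}$$

For $\zeta_k=e^{i\omega k}$ we have $\delta_k=d\zeta_k$. Then (21) gives $\|y^k\|^2\le2\tau\|r^k\|^2$, while $\|z^k-x^*\|=1$ for all $k$. $\square$

**Remark:** If $\mu=0$ and $\sigma>\sigma_1$, we obtain a counterexample by slightly increasing $\mu$. For $\tau<1/2$, the same run satisfies (19) with $\theta=\sqrt{2\tau}/(1-\sqrt{2\tau})$, by (6). The bound on $\theta$ in Proposition 11 is therefore asymptotically sharp as well.

### 4.2 What the auxiliary sequence enforces

In this subsection $f$, $g$, and $M$ are arbitrary. Consider the following property of a run:

$$\sum_k\|y^k\|^2<\infty,\qquad \sup_K\Big\|\sum_{k=1}^Ky^k\Big\|<\infty,\qquad \sup_K\Big|\sum_{k=1}^K\langle x^k,y^k\rangle\Big|<\infty. \tag{23}$$

Let (P⁺) be obtained from (P) by adding one decoupled variable, with

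$$f^+(x,\xi)=f(x)+\tfrac c2\xi^2,\qquad g^+(z,\xi')=g(z),\qquad M^+=\operatorname{diag}(M,1).$$

We show that, up to this extra variable, (23) is all that the full test adds to the norm test on bounded runs.

**Proposition 13.** *A run passing the full test with $\sigma<1$ satisfies (4) and (23).*

*Conversely, suppose a run of (P) has $\{x^k\}$ bounded, satisfies (23), and passes the norm test with tolerance $\sigma'<\sigma$. For any $w^0$ and all large $T$, it is the first block of a run of (P⁺) that passes the full test with tolerance $\sigma$. In that run, the new coordinates of $z^0$ and $w^0$ equal $T$, and the new primal coordinate satisfies $\xi_k\ge-1$ and $\xi_k\to0$.*

*Proof.* Define $w^k=w^{k-1}-cy^k$ and $\gamma_k=\langle w^{k-1}-x^k,y^k\rangle$. Then

$$2c\big(\gamma_k+\langle x^k,y^k\rangle\big)=\|w^{k-1}\|^2-\|w^k\|^2+c^2\|y^k\|^2. \tag{24}$$

Under the full test with $\sigma<1$, (9) shows that $\{w^k\}$ is bounded and that $\sum_k(|\gamma_k|+\|y^k\|^2)<\infty$. Together with (24), this gives (23).

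For the converse, (23) and (24) provide a constant $B$ such that

$$|\gamma_k|\le B\|y^k\|,\qquad \Big|\sum_{j\le k}\gamma_j\Big|\le B\qquad\text{for all }k.$$

In the new coordinate, keep the multiplier at zero, and write $\eta_k$ for the error and $v_k$ for the auxiliary variable. The recursions there are

$$\xi_k=\tfrac12\xi_{k-1}+\tfrac1{2c}\eta_k,\qquad v_k=v_{k-1}-c\eta_k,\qquad \xi_0=v_0=T.$$

We choose $\eta_k$ so that the inner product in the full test vanishes:

$$\gamma_k+(v_{k-1}-\xi_k)\eta_k=0. \tag{25}$$

With $m_k=v_{k-1}-\xi_{k-1}/2$, one solution is

$$\eta_k=\frac{-2\gamma_k}{m_k+\sqrt{m_k^2+2\gamma_k/c}}.$$

If $T$ is large and $m_k\ge T/4$, this number is real and $|\eta_k|\le8B\|y^k\|/T$.

We prove $m_k\ge T/4$ by induction, starting from $m_1=T/2$. Suppose it holds through index $k$. All implied constants below are independent of $k$ and $T$. Over $j\le k$, the sequence $\eta_j$ has $\ell^2$ norm $O(1/T)$. The same is true of $\xi_j-2^{-j}T$, which is its convolution with a geometric sequence. Hence $\sum_{j\le k}|\xi_j\eta_j|=O(1)$. By (25),

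$$v_j^2-v_{j-1}^2\ge-2cv_{j-1}\eta_j=2c(\gamma_j-\xi_j\eta_j),$$

so $v_j^2\ge T^2-O(1)$ for all $j\le k$. The increments of $v_j$ are $O(1/T)$, so it cannot change sign. Thus $v_k\ge T-O(1/T)$, and $m_{k+1}\ge T/2-O(1/T)\ge T/4$.

For large $T$, the left-hand side of the full test is now

$$\|y^k\|^2+\eta_k^2\le(1+64B^2/T^2)\,\sigma'\|r^k\|^2\le\sigma\|r^k\|^2.$$

The claims about $\xi_k$ follow from the $\ell^2$ bound on $\xi_k-2^{-k}T$. $\square$

### 4.3 Slow convergence and nonconvergence under the full test

For $\sigma<1$, (9) and (5) show that $\{r^k\}$ is square summable. They also show that $\{z^k\}$ is bounded with steps tending to zero, so its limit points form a compact connected set. Above the critical tolerance, neither conclusion can be improved.

**Proposition 14.** *Let $0\le\mu\le c\le L$, $\tau<4/5$, and $\sigma>\sigma_1$. The problems below satisfy Assumptions 2 and 3, and the runs pass the full test with $w^0=z^0$.*

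1. *There is a strongly convex LASSO problem in five variables such that, for every nonnegative square-summable sequence $\{a_k\}$, some run satisfies*
$$\min\{\|r^k\|,\ \|x^k-x^*\|,\ \|p^k-p^*\|\}\ge a_k\quad\text{for all large }k.$$
2. *Let $\mu=0$ and $N\ge2$. There is a LASSO problem whose solution set is a simplex of dimension $N-1$ with the following property. Every nonempty compact connected subset of the simplex is, for some run, the set of limit points of both $\{x^k\}$ and $\{z^k\}$.*

*Proof.* Fix $\sigma'\in(\sigma_1,\sigma)$. We use the problem of Proposition 12, scaled back to penalty $c$, so that $g=c\|\cdot\|_1$. If $\mu=0$, we construct it with a positive modulus small enough that its value of $\sigma_1$ remains below $\sigma'$.

For parameters $\lambda\in(0,1)$, $H>0$, and $J\ge1$, define

$$b_k=H\sum_{j\ge J}\lambda^{|k-j|}\Big(a_j+\frac1j\Big),\qquad \zeta_k=b_{k+1}e^{i\omega(k+1)}-b_ke^{i\omega k}.$$

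The sequence $\{b_k\}$ is square summable, and $\lambda\le b_{k+1}/b_k\le1/\lambda$. Consequently, as $\lambda\uparrow1$,

$$|\zeta_k|/b_k\to|d|\qquad\text{and}\qquad\delta_k/\zeta_k\to d,$$

uniformly in $k$, $H$, and $J$. We choose the parameters in turn. By (21), $\lambda$ can be taken so that the sequences (22) pass the norm test with tolerance $\sigma'$ and both ratios stay away from zero. Next take $H$ so large that the three norms in the first claim exceed $a_k+1/k$ for $k\ge J$. Finally take $J$ so large that $|\zeta_k|\le1$ for all $k$.

The partial sums of $\zeta_k$ and $\delta_k$ telescope, so those of $y^k$ are bounded. Both $y^k$ and $x^k-x^*$ are square summable. Thus (23) holds and Proposition 13 applies.

It remains to write the extra variable as a LASSO coordinate. Put $\chi=1+\xi$ and use the terms $\frac c2(\chi-1)^2-c\chi$ and $c|\chi|$, with constant multiplier $c$. Since $\chi_k\ge0$, this preserves the run. It also preserves the test, once the auxiliary coordinate is shifted by 1. This proves the first claim.

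For the second claim, take the four-variable run above with $a_k=0$. Before applying Proposition 13, append a block $u\in\mathbb R^N$ with terms

$$\tfrac L{2N}(\mathbf 1^\top u-1)^2-c\mathbf 1^\top u\qquad\text{and}\qquad c\|u\|_1.$$

This is a LASSO block with an $L$-Lipschitz gradient, and its solution set is the unit simplex. Every sequence $\{u^k\}$ in the simplex defines a run for this block, with both primal iterates equal to $u^k$, multiplier $c\mathbf 1$, and error $c(u^k-u^{k-1})$.

Let $\mathcal K$ be a nonempty compact connected subset of the simplex. For each $j$, there is a finite chain in $\mathcal K$, starting at any prescribed point of $\mathcal K$, that has steps of length at most $1/j$ and passes within $1/j$ of every point of $\mathcal K$. Concatenate these chains into a polygonal path.

Let $u^k$ advance along the path by $\varepsilon\|r^k\|$, or up to the next vertex if that is closer. Here $r^k$ belongs to the four-variable run. Since $\sum_k\|r^k\|=\infty$, every vertex is reached, so the limit set of $\{u^k\}$ is $\mathcal K$.

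The combined run passes the norm test with tolerance $\sigma'+c^2\varepsilon^2$, which is less than $\sigma$ for small $\varepsilon$. It satisfies (23), because the new errors are square summable, their sums telescope, and

$$2\langle u^k,u^k-u^{k-1}\rangle=\|u^k\|^2-\|u^{k-1}\|^2+\|u^k-u^{k-1}\|^2.$$

Apply Proposition 13 as before. All coordinates other than $u$ converge to their unique optimal values, which completes the proof. $\square$

**Remark:** For every $c>0$ and $\sigma\in(0,1)$, the hypotheses hold for suitable $\mu$ and $L$. The runs can also be realized by [7, Algorithm 4.5.1] within the solver model of that paper. Arbitrarily small successive changes to the $b_k$ make the $\zeta_k$ distinct, so a solver can return the prescribed pair first and the exact solution afterwards. These are worst-case errors; we do not claim that a particular solver, such as conjugate gradients, produces them.

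## 5 A Relative-Error ADMM with Resets

The construction in Proposition 13 relies on $w^k$ remaining far from the solution. This suggests resetting $w^k$ to $x^k$ whenever the residual has been halved. Occasional resets already appear as an implementation device in [6], but infinitely many invalidate the argument based on (9). To permit them, we limit how far $w^k$ may drift between resets.

In this section $f$, $g$, and $M$ are arbitrary. As in [7], $\mathcal F(p^k,z^k,c,x^k,l)$ denotes the $l$th trial pair $(x,y)$ of a solver started at $x^k$, with $y\in\partial\phi_k(x)$. We assume that for each $k$ the trial points are bounded and $y\to0$ as $l\to\infty$.

---

**Algorithm 5.1** Relative-error ADMM with resets

**initialization:** Choose $c>0$, $\sigma\in(0,1)$, $\rho_0>0$, and $x^0,z^0,p^0$. Set $w^0=\bar w^0=x^0$.

**repeat** {for $k=0,1,2,\dots$}

- **repeat** {for $l=1,2,\dots$}: set $(x^{k+1},y^{k+1})=\mathcal F(p^k,z^k,c,x^k,l)$
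- **until** one of the following holds:
  - (R) $\ \|r^{k+1}\|+\max\{1,\|x^{k+1}\|\}\,\|y^{k+1}\|\le\rho_k/2$
  - (O) $\ $test (3) holds and $\max\{1,\|\bar w^k\|\}\,\|w^k-cy^{k+1}-\bar w^k\|<\sqrt{\rho_k}$
- Compute $z^{k+1}$ and $p^{k+1}$ from (2)
- **if** (R) holds, *reset*: $w^{k+1}=\bar w^{k+1}=x^{k+1}$ and $\rho_{k+1}=\rho_k/2$
- **else** $w^{k+1}=w^k-cy^{k+1}$, $\ \bar w^{k+1}=\bar w^k$, and $\rho_{k+1}=\rho_k$

**until** overall convergence

---

Only the acceptance rule has changed; the iterates still obey (1)–(2).

**Proposition 15.** *Every inner loop of Algorithm 5.1 is finite. Furthermore, $Mx^k-z^k\to0$, the values $f(x^k)+g(z^k)$ converge to the optimal value, and $\{p^k\}$ converges to a dual solution. If $\{x^k\}$ has a limit point $x^\infty$, then $x^\infty$ is optimal and $z^k\to Mx^\infty$.*

*Proof.* Fix $k$. If the trial residuals $r^{k+1}$ tend to zero, (R) eventually holds. Otherwise they stay away from zero along a subsequence, on which (3) eventually holds. The drift condition in (O) holds strictly at $y^{k+1}=0$, and hence for all small errors. The inner loop is therefore finite.

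Fix a KKT point and define

$$V_k=E_k+\|w^k-x^*\|^2-\|\bar w^k-x^*\|^2.$$

The drift condition gives $|V_k-E_k|\le C\sqrt{\rho_k}$. At an iteration without a reset, (9) gives

$$V_{k+1}\le V_k-c^2(1-\sigma)\|r^{k+1}\|^2.$$

At a reset, (8) and (R) give

$$V_{k+1}=E_{k+1}\le V_k-c^2\|r^{k+1}\|^2+C\sqrt{\rho_k}.$$

The numbers $\sqrt{\rho_k}$ are summable over the resets. Hence $V_k$ converges, $\{z^k\}$ and $\{p^k\}$ are bounded, and $\sum_k\|r^k\|^2<\infty$. It follows that $y^k\to0$ and, by (5), that $z^{k+1}-z^k\to0$ and $Mx^k-z^k\to0$.

We next check that $\langle x^k,y^k\rangle\to0$. Along resets, this follows from (R). At the other iterations, (O) gives

$$\langle x^{k+1},y^{k+1}\rangle=\langle\bar w^k,y^{k+1}\rangle+o(1),\qquad c\|\bar w^k\|\|y^{k+1}\|\le2\sqrt{\rho_k}.$$

This suffices, because either $\rho_k\to0$ or $\bar w^k$ is eventually constant.

For any run with these boundedness and limit properties, [7, Lemma 14 and Propositions 18–19] show that the objective values converge to the optimum, that limit points of $\{p^k\}$ are dual solutions, and that limit points of $\{(x^k,z^k,p^k)\}$ are KKT points.

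To see that $\{p^k\}$ converges, we argue as in [4]. Given two limit points $p'$ and $p''$, subtract the corresponding sequences $V_k$, formed with the same $x^*$. This shows that $\|p^k-p'\|^2-\|p^k-p''\|^2$ converges, which forces $p'=p''$.

Finally, suppose $\{x^k\}$ has a limit point $x^\infty$. Along the corresponding subsequence, the left-hand side of (R) tends to zero, so there are infinitely many resets. Thus $V_k-E_k\to0$, and $E_k$ converges for every KKT point. For the KKT point $(x^\infty,Mx^\infty,\lim_kp^k)$, its limit is zero. $\square$

**Proposition 16.** *Suppose Assumption 3 holds, and let $c>0$ and $\sigma\in(0,1)$ be arbitrary in Algorithm 5.1.*

1. *If $\{x^k\}$ is bounded, then $\{(z^k,p^k)\}$ converges R-linearly. If $M$ has full column rank, this holds automatically, and $\{x^k\}$ also converges R-linearly.*
2. *Suppose $M$ has full column rank and, for $k\ge1$, the $l$th trial error has norm at most $\theta_l\operatorname{dist}(0,\partial\phi_k(x^k))$, where $\theta_l\to0$ does not depend on $k$. Then the inner loops have uniformly bounded length. Accuracy $\varepsilon$ therefore requires $O(\log(1/\varepsilon))$ inner iterations in total.*

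*Proof.* Full column rank implies that $\{x^k\}$ is bounded, since $\{Mx^k\}$ is. In every case considered, there are therefore infinitely many resets.

Consider a sufficiently late reset, producing the iterate with index $i$, and put $\rho=\rho_i$. Then $e_i\le\rho$ and $w^i=x^i$. Choose the KKT point given by (7). Until the next reset, (9) gives

$$E_k+\|w^k-x^*\|^2+c^2(1-\sigma)\sum_{j=i+1}^k\|r^j\|^2\le C\rho^2. \tag{26}$$

Each intervening iteration satisfies (3) and violates (R). Since $\{x^k\}$ is bounded, its residual has norm at least $\rho/C$. By (26), the number of iterations between resets is uniformly bounded, and $e_k\le C\rho_k$. Thus $e_k$ decays geometrically, and (5) proves the first claim.

For the second, consider a trial pair $(x,y)$ at one of the iterations $k$ covered by (26). Let $r=Mx-z^k$, and suppose $\|y\|\le\theta\rho$. Full column rank and (26) give

$$\|x-x^*\|\le C(\|r\|+\rho).$$

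If $\|r\|\le\rho/4$, then $x$ lies in a fixed bounded set, and (R) holds for small $\theta$. Otherwise $\|w^k-x\|\le C\|r\|$ and $\|y\|\le4\theta\|r\|$, so (3) holds for small $\theta$. The drift condition holds as well, because its left-hand side is at most $C\rho<\sqrt\rho$.

There is thus a fixed $\theta>0$ such that, for large $k$, every trial pair with $\|y\|\le\theta\rho_k$ is accepted. By (6), $\operatorname{dist}(0,\partial\phi_k(x^k))\le Ce_k\le C\rho_k$. The inner loop therefore ends no later than the first $l$ with $C\theta_l\le\theta$. $\square$
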